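\documentclass{article}

\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage{booktabs}
\usepackage{algorithm, algpseudocode}

\newtheorem{claim}{Claim}[section]
\newtheorem{lemma}[claim]{Lemma}
\newtheorem{proposition}[claim]{Proposition}
\newtheorem{theorem}{Theorem}

\def\<{\langle}
\def\>{\rangle}
\def\eps{{\varepsilon}}
\def\id{{\rm I}}
\def\sT{{\sf T}}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\reals{\mathbb{R}}
\def\normal{{\sf N}}
\def\ind{\mathbb{I}}
\def\cF{{\cal F}}
\def\cG{{\cal G}}
\def\cH{{\cal H}}
\def\cE{{\cal E}}
\def\mm{{\sf m}}
\def\Sc{{\sf S}}
\def\Policy{{\sc NeighborExplore}}
\newcommand\norm[1]{\lVert{#1}\rVert}
\newcommand\myeqref[1]{{Eq.\,\eqref{#1}}}

\begin{document}

\title{Cold Start on Both Sides:\\ Linear Bandits with Unknown Users and Unknown Items}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A new recommendation service knows neither its users nor its items, and must
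learn about both from the ratings of its own recommendations. Deshpande and
Montanari determined the optimal reward in the data poor regime, assuming that
the item features are known and form an exponentially large catalogue.

We remove both assumptions. There are $n$ users and $M$ items, all with unknown
Gaussian feature vectors in dimension $p$, and each user receives $t$ distinct
items. We prove that the optimal cumulative reward per user is of order
\[
\frac{t}{p}\,\sqrt{\min(t,p)\,\log\Big(1+\min\Big(\frac np,\frac Mt\Big)\Big)}
\]
for all $n\ge2$, $p\ge1$ and $3\le t\le M/4$. The constants depend only on the
noise-to-signal ratio. A simple neighborhood method achieves this reward at all
horizons simultaneously. The converse covers every adaptive policy, including in
the regime where no user vector and no item vector can be estimated. For small
populations it also covers noiseless ratings.
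\end{abstract}

\section{Introduction}

A recommendation system learns from the ratings of the items that it recommends.
Its task is hardest at launch, when two things have to be learned at once:
\begin{description}
\item[The users.] A rating says something about a user's taste, provided that
something is known about the item.
\item[The items.] A rating says something about an item, provided that
something is known about the user.
\end{description}
Deshpande and Montanari \cite{DM12} isolated the first problem. They took the
item features as given, so that each user is a separate linear bandit. They
observed that the number $t$ of ratings per user is often no larger than the
dimension $p$ of the features, and that in this \emph{data poor} regime policies
should be compared through their reward rather than their regret. Their main
theorem is that the optimal reward is of order $t^{3/2}p^{-1/2}$ when the items
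are well spread in the unit ball. Their example of such a finite catalogue
consists of $8^p$ random points.

Item features, however, are usually computed from ratings, by matrix
factorization. If all users are data poor, the rating matrix cannot be
completed: each row has fewer observed entries than unknown parameters. It is
then unclear whether any personalization is possible, how many users it takes,
and when the features may be treated as known. This paper answers these
questions.

We use the standard Gaussian factor model \cite{SM07}. User $a\in[n]$ has a
feature vector $\theta_a$, and item $i\in[M]$ has a feature vector $x_i$. All
these vectors are independent $\normal(0,\id_p/p)$, and none is observed. At
steps $s=1,\dots,N\equiv nt$ the system recommends an item $i_s$ to a user $a_s$
and observes
\begin{align}\label{eq:model}
y_s=\<x_{i_s},\theta_{a_s}\>+\sqrt{\Delta/p}\;z_s\, ,
\end{align}
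where the $z_s$ are independent $\normal(0,1)$. As in \cite{DM12}, $\Delta$ is
the noise-to-signal ratio of one rating.

Let $\cF_s$ be generated by $y_1,\dots,y_s$ and an independent random seed. A
\emph{policy} is a sequence of $\cF_{s-1}$-measurable pairs $(a_s,i_s)$ in which
every user appears $t$ times and no pair appears twice. The last rule is the
usual one in online collaborative filtering \cite{BCS14,KB25}. Without it, a
system could earn reward just by showing a user a movie that she has already
liked. The cumulative reward per user is
\begin{align*}
R_t\equiv\frac1n\sum_{s=1}^N\E\<x_{i_s},\theta_{a_s}\>\, .
\end{align*}
A policy that ignores the ratings has $R_t=0$. We determine the largest possible
$R_t$ up to a constant factor, with no relation imposed between $n$, $p$ and $t$.

Section \ref{sec:Results} presents the policy and the theorems, and Section
\ref{sec:Rel} compares them with earlier work. Section \ref{sec:Known} draws the
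consequences for the assumption of known features. Sections \ref{sec:Proof} and
\ref{sec:Proof2} contain the proofs.

\section{Main results}\label{sec:Results}

We write $a\wedge b=\min(a,b)$ and define
\begin{align*}
\lambda_t\equiv\log\Big(1+\frac np\wedge\frac Mt\Big)\, ,\qquad
\Psi_t\equiv\frac tp\sqrt{(t\wedge p)\,\lambda_t}\, .
\end{align*}

Our policy, \Policy, is given in Algorithm \ref{alg:ne}. It serves all users in
parallel, one item per round, and works in cycles of three rounds. The first
round adds a common item, used to measure similarity between users. The second
tries out a few new items, each on its own group of users. In the third, every
user receives the trial item that similar users liked most. An item is called
\emph{new} if nobody has received it in an earlier round, and $y_{b,i}$ is the
rating of item $i$ by user $b$. The policy uses neither $t$ nor $\Delta$.

\begin{algorithm}
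\caption{\Policy}\label{alg:ne}
\begin{algorithmic}[1]
\For{$k=1,2,\dots$}
\State Set $L=\max\{2,\lfloor (n/p)^{1/3}\wedge(M/16k)^{1/2}\rfloor\}$ and
$d=\lfloor n/L\rfloor$. Split the users, in a fixed way, into $L$ groups of size
at least $d$. The first $d$ members of a group form its \emph{panel}.
\State \emph{Round $3k-2$.} Recommend one new item $j_k$ to all users. Let $f_a$
be the vector of ratings of $j_1,\dots,j_{k\wedge p}$ by user $a$.
\State \emph{Round $3k-1$.} Take $L$ new items $i(1),\dots,i(L)$, and recommend
$i(g)$ to group $g$.
\State \emph{Round $3k$.} For each user $a$ and each group $g$ not containing
$a$, compute
\[
\Sc_{a,g}=\sum_{b\,\in\,\text{panel of }g}\<f_a,f_b\>\,y_{b,i(g)}\, .
\]
Recommend to $a$ the item $i(g)$ with the largest score, if that score is
positive. Recommend one common new item to the remaining users.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
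For every $\Delta>0$ there exist constants $C_1(\Delta),C_2(\Delta)\in(0,\infty)$
such that the following holds for all $n\ge2$, $p\ge1$ and $M$. For all
$3\le t\le M/4$, \Policy{} achieves
\begin{align*}
R_t\ge C_1\,\Psi_t\, .
\end{align*}
For all $1\le t\le M$, \emph{every} policy satisfies
\begin{align*}
R_t\le C_2\,\Psi_t\, .
\end{align*}
\end{theorem}

The upper bound allows the policy to know the horizon, to choose the order in
which users are served, and to adapt after each individual rating. Our constant
$C_2$ diverges as $\Delta\to0$. The next result removes this dependence when the
population is small compared with the dimension.

\begin{theorem}\label{thm:noiseless}
There exists a universal constant $C_3$ such that, for $2\le n\le p/32$,
$1\le t\le M$ and all $\Delta\ge0$, every policy satisfies
\begin{align*}
R_t\le C_3\,\frac{t\sqrt{n\,(t\wedge p)}}{p^{3/2}}\, .
\end{align*}
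\end{theorem}

A policy can always add noise to its observations. Hence, for $3\le t\le M/4$,
this bound is tight up to a universal constant for all $\Delta\in[0,1]$.

For $t\le p$, Theorem \ref{thm:main} divides the data poor regime into three
parts:
\begin{center}
\begin{tabular}{lll}
\toprule
Population & Optimal reward & Scarce resource\\
\midrule
$n\le p$ & $t^{3/2}\,n^{1/2}\,p^{-3/2}$ & ratings per item\\
$p\le n\le pM/t$ & $t^{3/2}\,p^{-1}\sqrt{\log(1+n/p)}$ & items that can be learned\\
$n\ge pM/t$ & $t^{3/2}\,p^{-1}\sqrt{\log(M/t)}$ & items in the catalogue\\
\bottomrule
\end{tabular}
\end{center}
The exponent $3/2$ of \cite{DM12} survives in all three, starting from the third
round and with as few as two users. The benefit that a user draws from the
others grows like $\sqrt n$ until $n$ reaches the dimension, and like the square
root of a logarithm afterwards.

A rough calculation explains the formula. The $t$ ratings of a user explain a
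fraction $t/p$ of the variance of her feature vector. If $d\le p$ users rate an
item, they explain a fraction $d/p$ of the variance of its vector. One expects
the fractions to multiply, so that the predictable part of a missing rating has
standard deviation $\sqrt{td}/p$ times that of the rating. There is little to
gain from more than $p$ ratings per item. A population $n>p$ can therefore try
out $n/p$ items per round, and choosing the best of them gains a factor
$\sqrt{\log(n/p)}$.

The main difficulty is to show that the two fractions multiply for
\emph{adaptive} policies. The posterior is not Gaussian, and the graph of
observed pairs depends on the ratings. Revealing the features of one side
restores a Gaussian posterior but loses one of the fractions. We instead
integrate by parts once on each side. This gives an exact expression for the
reward as the scalar product of two random walks driven by the rating noise, see
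\myeqref{eq:identity}. That product is a martingale until the pair in question
is rated, whatever the policy does.

We do not determine the sharp constants, nor the noiseless reward for $n>p/32$.

\section{Related work}\label{sec:Rel}

The reward criterion and the data poor regime come from \cite{DM12}. With known
features, Zhu, Duchi and Van Roy \cite{ZDV26} bound the initial part of the
regret under a Gaussian prior. Singhvi, Zou and Bhattacharjee \cite{SZB26}
compute the exact Bayes regret for $t$ proportional to $p$, when a fixed number
of fresh, observed candidates is offered in each round.

With unknown features, the closest work is that of Bresler, Chen and Shah
\cite{BCS14} and of Bresler and Karzand \cite{BK21,KB25}. They study the same
protocol, in rounds and without repetitions, for models in which users or items
belong to finitely many types. The paper \cite{KB25} gives essentially matching
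bounds on the regret in such a model. Low-rank models are treated, among others,
in \cite{KBK15,BCC22,JP23,JRSP24}, again through the regret. By Theorem
\ref{thm:main}, if $t\ll p$ or $n\ll p$ then every policy earns a vanishing
fraction of the oracle reward. Even a regret bound that is tight up to constants
does not separate a good policy from a random one in that range. We know of no
earlier matching bounds on the reward with unknown features.

Matrix completion, with random \cite{KMO10} or adaptive \cite{KS13} sampling,
aims at recovering the matrix and needs at least $p$ observations per row. Below
that level, Brennan, Bresler and Huang \cite{BBH21} study when a set of entries
of a Wishart matrix is close to a set of independent Gaussians. Their set of
entries is fixed in advance.

The score in Algorithm \ref{alg:ne} is a form of classical user-based
collaborative filtering \cite{RIS94}. Several tools in the upper bound are also
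classical. A single integration by parts is Stein's identity \cite{Ste81}, whose
use for bounding the correlation between an algorithm's output and a parameter
is familiar from score attacks in privacy \cite{CWZ23}. \myeqref{eq:selection}
is a selection bias bound in the spirit of Russo and Zou \cite{RZ20}. The dyadic
decomposition in Appendix \ref{app:known} is that of the Rademacher--Menshov
inequality.

\section{On the assumption of known features}\label{sec:Known}

To measure the cost of not knowing the items, we need the optimal reward for a
known catalogue of arbitrary size. The following is proved in Appendix
\ref{app:known}.

\begin{proposition}\label{prop:known}
Let $\Delta>0$, and suppose that the policy is given $x_1,\dots,x_M$. Then, for
all $n$, $p$ and $1\le t\le M$,
\begin{align*}
R_t\le C(\Delta)\,\frac tp\sqrt{(t\wedge p)\log(eM/t)}\, .
\end{align*}
For $3\le t\le M/4$ this is achievable up to a constant depending on $\Delta$.
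\end{proposition}

Comparison with Theorem \ref{thm:main} has three consequences, for
$3\le t\le M/4$.

First, knowing the features is worth only a constant factor if and only if
\begin{align}\label{eq:criterion}
\log(1+n/p)\gtrsim\log(M/t)\, .
\end{align}
For instance, $n=p\sqrt{M/t}$ users suffice. They provide $p\sqrt{Mt}$ ratings
in total, while the catalogue has $pM$ unknown parameters. The criterion can
hold even for $t=3$.

Second, for $t\le p$, a reward of order $t^{3/2}p^{-1/2}$ is achievable if and
only if $\lambda_t\gtrsim p$. The exponential size of the random catalogue in
\cite{DM12} is thus necessary in our model. If its features must be learned, the
population has to be exponentially large too.

Third, an oracle that knows all features earns order $t\sqrt{\log(M/t)/p}$. A
constant fraction of this is achievable if and only if $t\gtrsim p$ and
\myeqref{eq:criterion} holds.

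\section{Proof of Theorem \ref{thm:main}}\label{sec:Proof}

We first rescale. Let $\sigma=\sqrt\Delta$, $u_a=\sqrt p\,\theta_a$ and
$v_i=\sqrt p\,x_i$, and let $U,V$ be the matrices with these rows. Multiplying
the ratings by $\sqrt p$, \myeqref{eq:model} becomes
\begin{align*}
y_s=X_{a_si_s}+\sigma z_s\, ,\qquad X_{ai}\equiv\<u_a,v_i\>/\sqrt p\, .
\end{align*}
Set $T\equiv\E\sum_sX_{a_si_s}=n\sqrt p\,R_t$ and $\alpha\equiv(t/p)\wedge1$. We
have to show that the optimal $T$ is of order $N\sqrt{\alpha\lambda_t}$. The
letters $c,C$ denote positive constants that depend only on $\Delta$ and may
change from line to line. Matrix norms without a subscript are operator norms.

At a given time, write $a\sim i$ if the pair $(a,i)$ has been rated. Let
$Z_{ai}$ be the noise variable $z_s$ of that rating, and $Z_{ai}=0$ for unrated
pairs. Define
\begin{align*}
A_a\equiv\frac1{\sqrt p}\sum_jZ_{aj}v_j\, ,\qquad
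B_i\equiv\frac1{\sqrt p}\sum_bZ_{bi}u_b\, ,\qquad
P_i\equiv\id_p+\frac1{\sigma^2p}\sum_{b\sim i}u_bu_b^\sT\, .
\end{align*}
These quantities depend on time. \emph{In a term indexed by a step $s$, they are
always evaluated at time $s-1$.} Let $\cG_s$ be generated by $\cF_s$, $U$ and
$V$. Then $z_s$ is independent of $\cG_{s-1}$, and $A_a,B_i$ are
$\cG$-martingales.

\begin{lemma}\label{lem:post}
At any time $s$, conditionally on $\cF_s$ and $U$, the vectors $v_i$ are
independent and Gaussian with covariances $P_i^{-1}$, and
\begin{align*}
v_i-B_i/\sigma\sim\normal(0,P_i)\, .
\end{align*}
The symmetric statement holds for the users, conditionally on $\cF_s$ and $V$.
In particular $u_a-A_a/\sigma$ has conditional mean zero.
\end{lemma}
\begin{proof}
The chosen pairs are functions of the seed and the ratings. The conditional
density of $V$ is therefore proportional to
\begin{align*}
\prod_i\exp\Big\{-\frac{\norm{v_i}^2}2-\frac1{2\sigma^2}\sum_{b\sim i}
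\Big(y_{b,i}-\frac{\<u_b,v_i\>}{\sqrt p}\Big)^2\Big\}\, .
\end{align*}
The $i$-th factor is Gaussian with precision $P_i$ and some mean $\hat v_i$. The
gradient of its exponent equals both $-P_i(v_i-\hat v_i)$ and $-v_i+B_i/\sigma$.
\end{proof}

Given $\cF_s$ and $U$, the vector $B_i$ is a function of $v_i$ alone, and $A_a$
is a function of the $v_j$ with $j\sim a$. Since pairs are not repeated,
$A_{a_s}$ does not involve $v_{i_s}$. Thus, for any event $\cE\in\cF_{s-1}$,
\begin{align}
\E\big[X_{a_si_s}\ind_\cE\big]
&=\frac{\E\big[\<A_{a_s},v_{i_s}\>\ind_\cE\big]}{\sigma\sqrt p}
=\frac{\E\big[\<u_{a_s},B_{i_s}\>\ind_\cE\big]}{\sigma\sqrt p}\, ,
\label{eq:onesided}\\
\E\big[X_{a_si_s}\ind_\cE\big]
&=\frac{\E\big[\<A_{a_s},B_{i_s}\>\ind_\cE\big]}{\sigma^2\sqrt p}\, .
\label{eq:identity}
\end{align}
The two expressions in \myeqref{eq:onesided} follow by conditioning on
$(\cF_{s-1},V)$ and on $(\cF_{s-1},U)$ respectively. \myeqref{eq:identity}
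follows from the first of them by conditioning on $\cF_{s-1}$, $U$ and
$(v_j)_{j\ne i_s}$.

We record another consequence. Let $\E_j$ denote expectation given the history,
$U$, and all item vectors other than $v_j$, and let $w$ be a function of these.
Since $P_j^{-1}\preceq\id_p$ and $\E_jv_j=\E_jB_j/\sigma$, Jensen's inequality
gives
\begin{align}\label{eq:post4}
\E_j\<v_j,w\>^4\le C\norm w^4+C\,\E_j\<B_j,w\>^4\, .
\end{align}

\subsection{Upper bound on reward}

Proposition \ref{prop:known} gives $T\le CN\sqrt{\alpha\log(eM/t)}$. It remains
to prove
\begin{align}\label{eq:goal}
T\le CN\sqrt{\alpha\log(1+n/p)}\, .
\end{align}
A policy uses at most $N$ items, and unused items are exchangeable. Relabeling
the items in order of first use, we may assume $M\le N$. If $n>p^{4/3}$, then
$\log(eM/t)\le\log(en)\le1+4\log(n/p)$, and \myeqref{eq:goal} follows. We assume
$n\le p^{4/3}$ from now on.

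Fix an integer $1\le d\le n$. Call an item \emph{young} while it has fewer than
$d$ ratings, and \emph{mature} afterwards. Step $s$ is young or mature according
to the state of $i_s$ at time $s-1$. Split $T=T_{\rm y}+T_{\rm m}$ accordingly,
and set
\begin{align*}
\nu\equiv1+\frac np\, ,\qquad\eps\equiv\frac{\nu^2dn}{p^2}\, ,\qquad
\ell\equiv\log\frac{en}d\, .
\end{align*}

\begin{lemma}[Young items]\label{lem:young}
For any $1\le d\le n$ we have $T_{\rm y}\le CN\sqrt\alpha\;\eps^{1/4}$.
\end{lemma}

\begin{lemma}[Mature items]\label{lem:mature}
If $p<n\le p^{4/3}$, $M\le N$ and $d=\lfloor p^4/n^3\rfloor$, then
$T_{\rm m}\le CN\sqrt{\alpha\ell}$.
\end{lemma}

If $n\le p$, take $d=n$. Then all steps are young and
$\eps^{1/4}\le\sqrt{2n/p}$, which proves \myeqref{eq:goal}. If $n>p$, take $d$ as
in Lemma \ref{lem:mature}. Since $p^4/(2n^3)\le d\le p^4/n^3$, we have
\begin{align}\label{eq:params}
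\eps\le4\, ,\qquad\ell\le2+4\log(n/p)\, ,\qquad d\ell\le Cp\, ,\qquad
\ell^2\le Cp\, .
\end{align}
The first two bounds and the two lemmas give \myeqref{eq:goal}.

\subsection{Lower bound on reward}\label{sec:lower}

Cycle $k$ uses $L+2\le4+\sqrt{M/16k}$ items. The first $t$ rounds meet
$k_*=\lceil t/3\rceil\le M/8$ cycles, which use at most
$4k_*+\frac12\sqrt{Mk_*}\le M$ items. So the policy is well defined, and it
repeats no pair. New items have expected reward zero. We show that, for every
user $a$, the expected reward in round $3k\le t$ is at least
\begin{align}\label{eq:cycle}
c\sqrt{\frac{k\wedge p}p}\,\sqrt{\Big(\frac dp\wedge1\Big)\log L}\, .
\end{align}
If $n\le p$ then $L=2$ and $d\ge n/3$. If $n>p$ then $d\ge p/3$ and
$\log L\ge c\lambda_k$. In both cases the last factor in \myeqref{eq:cycle} is at
least $c\sqrt{\lambda_t}$, and summing over $k\le t/3$ proves the lower bound.

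Fix $a$ and $k$, and let $\kappa=k\wedge p$. Let $V_0\in\reals^{\kappa\times p}$
have rows $v_{j_1},\dots,v_{j_\kappa}$, and define
\begin{gather*}
\Gamma=V_0V_0^\sT/p\, ,\qquad w=V_0^\sT f_a/\sqrt p\, ,\qquad
\bar w=w/\norm w\, ,\\
\tau^2=f_a^\sT(\Gamma+\sigma^2\id)f_a\, ,\qquad\gamma=\norm w/\tau\in(0,1)\, .
\end{gather*}

\paragraph{The selected item is correlated with $w$.}
Condition on $u_a,f_a,V_0$. The first two rounds of each cycle are nonadaptive.
Hence, with $\chi_b=\<f_a,f_b\>/\tau$, the pairs $(\chi_b,u_b)$, $b\ne a$, are
i.i.d.\ Gaussian, with $\chi_b\sim\normal(0,1)$ and $\E\chi_bu_b=\gamma\bar w$.

Consider a group $g$ not containing $a$. Let $v$ be the vector of its trial item,
$h=\<v,\bar w\>$, and $\chi\in\reals^d$ the vector of the $\chi_b$ over its
panel. Given $v$, the rating $y_{b,i(g)}$ equals $\gamma h\chi_b/\sqrt p$ plus an
independent centered Gaussian of variance
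$\omega^2=\sigma^2+(\norm v^2-\gamma^2h^2)/p$. Therefore
\begin{align*}
\tilde\Sc\equiv\frac{\sqrt p}{\gamma\tau d}\,\Sc_{a,g}
=\frac{\norm\chi^2}d\,h+\frac{\sqrt p\,\omega\norm\chi}{\gamma d}\,\zeta\, ,
\end{align*}
where $v$, $\chi$ and $\zeta\in\reals$ are independent standard Gaussians. The
pairs $(v,\tilde\Sc)$ are i.i.d.\ over the $L-1$ groups. The score is even in
the component of $v$ orthogonal to $\bar w$. So the vector of the recommended
item has conditional mean $\psi(\gamma)\bar w$, where
\begin{align*}
\psi(\gamma)=(L-1)\,\E\big[h\,\ind(\tilde\Sc>0)\,F(\tilde\Sc)^{L-2}\big]
\end{align*}
and $F$ is the distribution function of the symmetric variable $\tilde\Sc$.

We bound $\psi$ in two ways. Given $|h|$, $\norm v$ and $\norm\chi$, the sign of
$h$ is uniform and only changes the sign of the mean of the Gaussian
$\tilde\Sc$. Hence $\E(h|\tilde\Sc)\ge0$ on $\{\tilde\Sc>0\}$. On that event
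$F(\tilde\Sc)\ge1/2$. Writing $\Phi$ for the Gaussian distribution function, we
get
\begin{align}\label{eq:psi1}
\psi(\gamma)\ge2^{-L}\,\E\Big[|h|\Big(\Phi\Big(\frac{\gamma\norm\chi|h|}
{\omega\sqrt p}\Big)-\frac12\Big)\Big]\ge c\,2^{-L}\gamma\sqrt{\frac dp\wedge1}\, .
\end{align}
In the last step we restricted to the event $|h|\ge1$, $\norm v^2\le10p$,
$\norm\chi^2\ge d/2$, whose probability is bounded below.

Next suppose $L\ge3$, so that $d\ge L^2p$. Then
\begin{align*}
\E(\tilde\Sc-h)^2=\frac2d+\frac{p\,\E\omega^2}{\gamma^2d}\le\frac C{\gamma^2L^2}\, .
\end{align*}
Assign $h=\tilde\Sc=0$ to the option of a new item. The selected value of $h$ is
at least $\max h-2\max|\tilde\Sc-h|$, with maxima over the $L$ options. Bounding
the second maximum by the root of the sum of squares,
\begin{align}\label{eq:psi2}
\psi(\gamma)\ge c\sqrt{\log L}-\frac C{\gamma\sqrt L}\, .
\end{align}
Thus $\psi\ge0$ always. If $\gamma$ is bounded below by a constant, we use
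\myeqref{eq:psi2} for $L$ above a large constant and \myeqref{eq:psi1} otherwise,
and obtain $\psi(\gamma)\ge c\sqrt{((d/p)\wedge1)\log L}$.

\paragraph{The user is correlated with $w$.}
The expected reward is $\E[\psi(\gamma)\<u_a,\bar w\>]/\sqrt p$. Since $\gamma$
and $\bar w$ are functions of $f_a$ and $V_0$, we may replace $u_a$ by
\begin{align*}
\hat u=\E(u_a|f_a,V_0)=V_0^\sT(\Gamma+\sigma^2\id)^{-1}f_a/\sqrt p\, .
\end{align*}
Write $f_a=(\Gamma+\sigma^2\id)^{1/2}\phi$, where $\phi\sim\normal(0,\id_\kappa)$
is independent of $V_0$. Then
\begin{align*}
\<\hat u,w\>=\phi^\sT\Gamma\phi\ge0\, ,\qquad
\norm w^2=\phi^\sT\Gamma(\Gamma+\sigma^2\id)\phi\, ,\qquad
\tau\le(\norm\Gamma+\sigma^2)\norm\phi\, .
\end{align*}
The variables $\norm\phi^2$ and $p\,\phi^\sT\Gamma\phi/\norm\phi^2$ are
independent chi-squares with $\kappa$ and $p$ degrees of freedom. Also
$\E\norm\Gamma\le C$, because $\kappa\le p$. With probability at least $c$ we
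therefore have $\norm\phi^2\ge\kappa/2$, $\phi^\sT\Gamma\phi\ge\norm\phi^2/2$ and
$\norm\Gamma\le C$. On this event $\gamma\ge c$ and
$\<\hat u,\bar w\>\ge c\sqrt\kappa$. Elsewhere
$\psi(\gamma)\<\hat u,\bar w\>\ge0$. This proves \myeqref{eq:cycle}.

\subsection{Proof of Lemma \ref{lem:young}}

For a scalar or vector process $f$, let $\mm(f)=\E\max_{s\le N}\norm{f(s)}^4$.
Suppose that $f(s)=\sum_{r\le s}h_rz_r$, where $h_r$ is $\cG_{r-1}$-measurable
and at most $k$ of the $h_r$ are nonzero on each sample path. Burkholder's
inequality in Hilbert space \cite{Bur88}, with Doob's maximal inequality, states
that $\mm(f)\le C\,\E(\sum_r\norm{h_r}^2z_r^2)^2$. By Cauchy--Schwarz,
\begin{align}\label{eq:burk}
\mm(f)\le Ck\;\E\sum_{r}\norm{h_r}^4\, .
\end{align}
We apply this to a succession of martingales. Throughout we use that a user
appears in $t$ steps, and an item in at most $n$ steps, of which at most $d$ are
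young.

Let $K_{bc}=\<u_b,u_c\>/p$. Then $\E K_{bb}^4\le C$, and $\E K_{bc}^4\le C/p^2$
for $b\ne c$. Decompose
\begin{align*}
\frac{\<u_b,B_i\>}{\sqrt p}=D_{bi}+J_{bi}\, ,\qquad
D_{bi}=\sum_{c\ne b}K_{bc}Z_{ci}\, ,\qquad J_{bi}=K_{bb}Z_{bi}\, .
\end{align*}
A prime, as in $B_i',D_{bi}',J_{bi}'$, means that only the first $d$ ratings of
item $i$ are retained. By \myeqref{eq:burk},
\begin{align}\label{eq:D}
\sum_{b,i}\mm(D'_{bi})\le Cdt\sum_{b\ne c}\E K_{bc}^4\le\frac{CNdn}{p^2}\, .
\end{align}
The same argument, with $k=n$, $k=1$ and $k=d$ respectively, gives
\begin{align}\label{eq:basic}
\sum_{b,i}\mm(D_{bi})\le\frac{CNn^2}{p^2}\, ,\qquad
\sum_{b,i}\mm(J_{bi})\le CN\, ,\qquad\sum_i\mm(B_i')\le CNd\, .
\end{align}

This already settles the case $t\ge p$. On a young step,
$\<u_{a_s},B_{i_s}\>/\sqrt p=D'_{a_si_s}$. The $N$ chosen pairs are distinct, so
\myeqref{eq:onesided} and H\"older's inequality give
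\begin{align*}
T_{\rm y}\le CN^{3/4}\Big(\sum_{b,i}\mm(D'_{bi})\Big)^{1/4}\le CN\eps^{1/4}\, .
\end{align*}
For $t<p$ we need three more estimates.

\paragraph{Two items.}
Fix $i\ne j$. The martingale $\<B_i',B_j\>$ has increment
$z_s(D_{a_sj}+J_{a_sj})$ on young steps with $i_s=i$, and increment
$z_s(D'_{a_si}+J'_{a_si})$ on steps with $i_s=j$. Split it into the four
corresponding martingales. They have at most $d$, $d$, $n$ and $d$ nonzero
coefficients. For the last count, note that $J'_{bi}\ne0$ for at most $d$ users
$b$. Since $|J'_{bi}|\le|J_{bi}|$,
\begin{align}\label{eq:BB}
\sum_{i\ne j}\mm\big(\<B_i',B_j\>\big)
\le Ct\sum_{b,i}\big[d\,\mm(D_{bi})+d\,\mm(J_{bi})+n\,\mm(D'_{bi})\big]
\le C\nu^2dNt\, .
\end{align}
The same proof gives the same bound for $\<B_i',B_j'\>$. Now apply
\myeqref{eq:post4} with $j=i_s$ and $w=B_i'$:
\begin{align}\label{eq:vB}
\E\sum_s\sum_{i\ne i_s}\<v_{i_s},B_i'\>^4
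\le CN\sum_i\mm(B_i')+Cn\sum_{i\ne j}\mm\big(\<B_i',B_j\>\big)\le C\nu^2dN^2\, .
\end{align}

\paragraph{Two users.}
By \myeqref{eq:post4} with $j=i_s$ and $w=u_b/\sqrt p$,
\begin{align*}
\E\sum_s\sum_bX_{bi_s}^4\le CNn+Cn\sum_{b,j}\big[\mm(D_{bj})+\mm(J_{bj})\big]
\le C\nu^2Nn\, .
\end{align*}
The martingale $\<A_a,u_b\>$ has increment $z_sX_{bi_s}$ on the $t$ steps with
$a_s=a$. Hence
\begin{align}\label{eq:Au}
\sum_{a,b}\mm\big(\<A_a,u_b\>\big)\le Ct\,\nu^2Nn=C\nu^2N^2\, .
\end{align}

\paragraph{A user and an item.}
Let $W_{ai}$ be the value of $\<A_a,B_i'\>$ just before the pair $(a,i)$ is
rated, or at time $N$ if it is never rated. Up to that moment no step changes
both factors. The increments are $z_s\<v_{i_s},B_i'\>/\sqrt p$ on at most $t$
steps with $a_s=a$, $i_s\neq i$, and $z_s\<A_a,u_{a_s}\>/\sqrt p$ on at most $d$
steps with $i_s=i$, $a_s\ne a$. The decision to stop is predictable. By
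Eqs.~\eqref{eq:burk}, \eqref{eq:vB} and \eqref{eq:Au},
\begin{align*}
\sum_{a,i}\E W_{ai}^4
&\le\frac{Ct}{p^2}\,\E\sum_s\sum_{i\ne i_s}\<v_{i_s},B_i'\>^4
+\frac{Cdt}{p^2}\sum_{a,b}\mm\big(\<A_a,u_b\>\big)\\
&\le\frac{C\nu^2dtN^2}{p^2}=CNt^2\eps\, .
\end{align*}
On a young step, $\<A_{a_s},B_{i_s}\>=W_{a_si_s}$. From \myeqref{eq:identity} and
H\"older's inequality,
\begin{align*}
T_{\rm y}\le\frac C{\sqrt p}\,N^{3/4}\big(Nt^2\eps\big)^{1/4}
=CN\sqrt{t/p}\;\eps^{1/4}\, ,
\end{align*}
as claimed.

\subsection{Proof of Lemma \ref{lem:mature}}

Let $S_i$ be the set of users who receive item $i$ on mature steps. Then
$\sum_i|S_i|\le N$, and at most $N/d$ of these sets are nonempty. We first bound
what can be gained by selecting such sets.

Suppose that random variables $Y_{ai}$ and $q_{ai}\ge0$ satisfy, for each item
$i$, each deterministic $S\subseteq[n]$ and each $\beta>0$,
\begin{align}\label{eq:expo}
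\E\,e^{\Theta_i(S)}\le1\, ,\qquad\text{where }\;
\Theta_i(S)=\sum_{a\in S}\Big(\beta Y_{ai}-\frac{\beta^2}2q_{ai}\Big)\, .
\end{align}
Set $\Omega_i=e^{-d}\sum_S(d/n)^{|S|}e^{\Theta_i(S)}$. Then
$\E\Omega_i\le e^{-d}(1+d/n)^n\le1$. Keeping only the term $S=S_i$ and using
$\log\Omega_i\le\Omega_i$, we find $\Theta_i(S_i)\le|S_i|\ell+d+\Omega_i$.
Summing over the items with $S_i\ne\emptyset$ gives
$\E\sum_i\Theta_i(S_i)\le N\ell+N+M\le3N\ell$. Optimizing over $\beta$,
\begin{align}\label{eq:selection}
\E\sum_{s\text{ mature}}Y_{a_si_s}
\le\Big(6N\ell\;\E\sum_{s\text{ mature}}q_{a_si_s}\Big)^{1/2}\, .
\end{align}

For $t\ge p$, take $Y_{ai}=X_{ai}$ and $q_{ai}=\norm{v_i}^2/p$.
\myeqref{eq:expo} holds by conditioning on $v_i$. By the chi-square tail bound,
\begin{align*}
\E\sum_sq_{a_si_s}\le4N+n\sum_{i\le M}\E\big(\norm{v_i}^2/p-4\big)_+
\le4N+CnNe^{-cp}\le CN\, .
\end{align*}
So $T_{\rm m}\le CN\sqrt\ell$, as required.

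For $t<p$ we need to know that the items shown to one user cannot be made very
similar to each other.

\begin{lemma}[Overlap between items]\label{lem:overlap}
Under the conditions of Lemma \ref{lem:mature}, if $t<p$ then
\begin{align*}
Q\equiv\frac1p\,\E\sum_{s\text{ \rm mature}}\;\sum_{j\sim a_s}\<v_{i_s},v_j\>^2
\le CN(t+\ell)\, .
\end{align*}
\end{lemma}
\begin{proof}
The sum has at most $Nt$ terms. In each of them $j\ne i_s$, and a given ordered
pair $(i_s,j)$ occurs at most $n$ times. With $\xi_i=v_i-B_i'/\sigma$,
\begin{align*}
\<v_i,v_j\>=\frac{\<v_i,B_j'\>}\sigma+\frac{\<B_i',v_j\>}\sigma
-\frac{\<B_i',B_j'\>}{\sigma^2}+\<\xi_i,\xi_j\>\, .
\end{align*}
Put $i=i_s$. For each of the first three terms, the expected sum of fourth powers
over $(s,j)$ is at most $C\nu^2dN^2$. For the first term this is
\myeqref{eq:vB}. For the third it is the primed version of \myeqref{eq:BB},
multiplied by $n$. For the second, \myeqref{eq:post4} with $w=B'_{i_s}$ gives the
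bound $Ctn\sum_i\mm(B_i')+Cn\sum_{i\ne j}\mm(\<B_i',B_j\>)$. By Cauchy--Schwarz,
these three terms contribute to $Q$ at most
\begin{align*}
\frac Cp\sqrt{Nt\cdot\nu^2dN^2}=CNt\sqrt\eps\le CNt\, .
\end{align*}

To treat the last term, we compare the vectors $\xi_i$ of mature items with
independent Gaussians. Let
\begin{align*}
\Lambda=1+\frac1{\sigma^2p}\max_{|S|\le d}\Big\|\sum_{b\in S}u_bu_b^\sT\Big\|\, .
\end{align*}
By Lemma \ref{lem:gauss}(a) and $d\ell\le Cp$, we have $\E\Lambda^2\le C$.

At most $k_0=\lfloor N/d\rfloor\ge t$ items mature. Let $s_k$ be the step at
which the $k$-th of them gets its $d$-th rating. Let $\eta_k$ and $\Pi_k$ be the
values of $\xi_i$ and $P_i$ for this item at time $s_k$, and note that $\xi_i$
does not change afterwards. If fewer than $k$ items mature, set $s_k=N$,
$\eta_k=0$ and $\Pi_k=0$. Let $\cH_k$ be generated by $\cF_{s_k}$, $U$ and
$\eta_1,\dots,\eta_{k-1}$. Given $\cF_{s_k}$ and $U$, these earlier vectors are
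functions of the features of other items. Applying Lemma \ref{lem:post} on each
event $\{s_k=s\}$, we see that $\eta_k\sim\normal(0,\Pi_k)$ conditionally on
$\cH_k$. Moreover $\Pi_k\preceq\Lambda\id_p$.

Take $\zeta_1,\dots,\zeta_{k_0}$ i.i.d.\ $\normal(0,\id_p)$, independent of
everything else, and set
\begin{align*}
g_k=\Lambda^{-1/2}\big(\eta_k+(\Lambda\id_p-\Pi_k)^{1/2}\zeta_k\big)\, .
\end{align*}
Given $\cH_k$ and $\zeta_1,\dots,\zeta_{k-1}$, the vector $g_k$ is
$\normal(0,\id_p)$. Hence the $g_k$ are i.i.d.\ and independent of $U$.
Averaging over the $\zeta$'s alone,
\begin{align}\label{eq:jensen}
\eta_k=\Lambda^{1/2}\,\E_\zeta g_k\, ,\qquad
\<\eta_k,\eta_l\>=\Lambda\,\E_\zeta\<g_k,g_l\>\quad(k\ne l)\, .
\end{align}

Consider the terms $\<\xi_{i_s},\xi_j\>^2$ in which $j$ is mature at time $s-1$.
Each user sees $t$ items. By \myeqref{eq:jensen}, Jensen's inequality and Lemma
\ref{lem:gauss}(c), these terms contribute at most
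\begin{align*}
\frac{Cn}p\,\E\Lambda^2\;\E\max_{|S|\le t}\sum_{k\ne l\in S}\<g_k,g_l\>^2
\le\frac{Cn}p\big(t^2p+pt\ell+t^2\ell^2\big)\le CN(t+\ell)\, ,
\end{align*}
where we used $\ell^2\le Cp$. If instead $j$ is young, then $B_j'=B_j$, and Lemma
\ref{lem:post} gives $\E_j\<\xi_{i_s},\xi_j\>^2\le\Lambda\norm{\xi_{i_s}}^2$. By
Lemma \ref{lem:gauss}(b) with $m=1$, these terms contribute at most
\begin{align*}
\frac{CNt}p\,\E\Lambda^2\;\E\max_k\norm{g_k}^2
\le\frac{CNt}p\big(p+\log(ek_0)\big)\le CNt\, ,
\end{align*}
since $k_0\le nt\le p^{7/3}$.
\end{proof}

We now finish the proof of Lemma \ref{lem:mature} for $t<p$. Let $Y_{ai}$ and
$q_{ai}$ be the values of
\begin{align*}
\<A_a,v_i\>=\frac1{\sqrt p}\sum_{j\sim a}Z_{aj}\<v_j,v_i\>
\qquad\text{and}\qquad\frac1p\sum_{j\sim a}\<v_j,v_i\>^2
\end{align*}
just before $(a,i)$ is rated, or at time $N$ if it is never rated. Each step
involves one user. Hence $\sum_{a\in S}Y_{ai}=\sum_sh_sz_s$, with $h_s$
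measurable on $\cG_{s-1}$ and $\sum_sh_s^2=\sum_{a\in S}q_{ai}$. So
\myeqref{eq:expo} holds, and \myeqref{eq:selection} gives
\begin{align*}
\E\sum_{s\text{ mature}}Y_{a_si_s}\le\sqrt{6N\ell Q}\, .
\end{align*}
The same sum is also at most $\sqrt{NtQ}$, by Cauchy--Schwarz and
$\E\sum_s\sum_jZ_{a_sj}^2\le Nt$. Using \myeqref{eq:onesided} and Lemma
\ref{lem:overlap},
\begin{align*}
T_{\rm m}\le\frac{CN}{\sqrt p}\sqrt{(t\wedge\ell)(t+\ell)}\le CN\sqrt{t\ell/p}\, .
\end{align*}
This completes the proof of the lemma, and of Theorem \ref{thm:main}.

\section{Proof of Theorem \ref{thm:noiseless}}\label{sec:Proof2}

We let half of the coordinates act as noise for the other half. It suffices to
treat $\Delta=0$, since a policy can add noise itself. As before we assume
$M\le N$. In the notation of Section \ref{sec:Proof}, we have to show that
$T\le CN\sqrt{\alpha n/p}$. All constants in this section are universal.

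Split the coordinates into two blocks of sizes $p_1,p_2\ge p/3$, and write
$X=X^{(1)}+X^{(2)}$ with $X^{(k)}=U^{(k)}(V^{(k)})^\sT/\sqrt p$. We bound
$\E\sum_sX^{(1)}_{a_si_s}$. The other block is handled in the same way.

Given $U^{(2)}$, the columns of $X^{(2)}$ are i.i.d.\ centered Gaussian with
covariance $\Sigma=U^{(2)}(U^{(2)})^\sT/p$. Let $\cE=\{\Sigma\succeq\id_n/25\}$.
Since $\sqrt{p_2}-\sqrt n\ge2\sqrt p/5$, the singular value bound recalled in
Appendix \ref{app:gauss} gives $\P(\cE^c)\le2e^{-p/50}$.

Fix $U^{(2)}$ in $\cE$. We can then realize $X^{(2)}=\tilde X+\tilde Z/5$, where
$\tilde Z$ has i.i.d.\ standard Gaussian entries and $\tilde X$, $\tilde Z$,
$X^{(1)}$ are independent. Include $\tilde X$ in the seed. The policy is now a
policy that observes entries of $X^{(1)}+\tilde Z/5$. No entry is read twice, so
the noise is fresh at each step. After rescaling, this is the model of Theorem
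\ref{thm:main} in dimension $p_1$, with noise-to-signal ratio
$p/(25p_1)\ge1/25$. The optimal reward is nonincreasing in that ratio.
Consequently, on $\cE$,
\begin{align*}
\E\Big(\sum_sX^{(1)}_{a_si_s}\,\Big|\,U^{(2)}\Big)\le CN\sqrt{\alpha n/p}\, .
\end{align*}

On $\cE^c$, bound the reward of each user by the sum of the $t$ largest absolute
values in her row of $X^{(1)}$. This sum is independent of $\cE$, and its mean is
at most $Ct\sqrt{\log(en)}$ because $M\le nt$. The contribution of $\cE^c$ is at
most $CN\sqrt{\log(ep)}\,e^{-p/50}\le CN/p\le CN\sqrt{\alpha n/p}$. This proves
the theorem.

\appendix

\section{Properties of a Gaussian catalogue}

\subsection{Bounds that are uniform over subsets}\label{app:gauss}

We use two standard facts \cite{DS01}. A $1$-Lipschitz function of a standard
Gaussian vector exceeds its mean by $x$ with probability at most $e^{-x^2/2}$.
For an $r\times p$ standard Gaussian matrix $G$, all eigenvalues of
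$(GG^\sT)^{1/2}$ lie within $\sqrt r+x$ of $\sqrt p$, with probability at least
$1-2e^{-x^2/2}$.

\begin{lemma}\label{lem:gauss}
Let $g_1,\dots,g_k$ be i.i.d.\ $\normal(0,\id_p)$, and let $G_S$ be the matrix
with rows $(g_j)_{j\in S}$. For $1\le m\le k$ set $H=m\log(ek/m)$. Then, with a
universal constant $C$,
\begin{enumerate}
\item[(a)] $\E\max_{|S|\le2m}\norm{G_SG_S^\sT-p\,\id}^2\le C(pH+H^2)$;
\item[(b)] $\E\max_{|S|\le m}\norm{G_S}_F^2\le C(mp+H)$;
\item[(c)] $\E\max_{|S|\le m}\sum_{j\ne l\in S}\<g_j,g_l\>^2\le C(m^2p+pH+H^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $H\ge m$. There are at most $e^H$ sets of size at most $m$, and hence at
most $e^{2H}$ pairs of such sets, or sets of size at most $2m$. Below,
$\zeta_S$ and $\zeta_{S,S'}$ are nonnegative variables with tails bounded by
$2e^{-x^2/2}$. By a union bound, their maximum has fourth moment at most $CH^2$.

For (a), the singular value bound gives
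\begin{align*}
\norm{G_SG_S^\sT-p\,\id}\le2\sqrt p\,(\sqrt{2m}+\zeta_S)+(\sqrt{2m}+\zeta_S)^2\, .
\end{align*}
For (b), concentration gives $\norm{G_S}_F\le\sqrt{mp}+\zeta_S$.

For (c), averaging over random splits of $S$ into two parts bounds the sum by
$4\max\norm{G_SG_{S'}^\sT}_F^2$, the maximum being over disjoint sets of size at
most $m$. Concentration in $G_{S'}$, conditionally on $G_S$, gives
\begin{align*}
\norm{G_SG_{S'}^\sT}_F\le\sqrt m\,\norm{G_S}_F+\norm{G_S}\,\zeta_{S,S'}\, .
\end{align*}
By (a), (b) and Cauchy--Schwarz, the expected maximum of the square is at most
$Cm(mp+H)+C(p+H)H$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:known}}\label{app:known}

We use the notation of Section \ref{sec:Proof}, with $V$ now included in
$\cF_0$. The statement about users in Lemma \ref{lem:post} remains valid, and so
does the first equality in \myeqref{eq:onesided}. Let $\ell_0=\log(eM/t)$. We
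show $T\le CN\sqrt{\alpha\ell_0}$ in three cases.

\paragraph{Case $t\ge p$.}
Given $u_a$, the entries $X_{ai}$ are i.i.d.\ $\normal(0,\norm{u_a}^2/p)$. The
sum of the $t$ largest has mean at most $Ct\sqrt{\ell_0}$.

\paragraph{Case $t<p\le\ell_0$.}
The posterior mean $\hat u_a$ is a martingale. The final posterior covariance of
$u_a$ is the identity on a subspace of dimension at least $p-t$, so
$\E\norm{\hat u_a}^2\le t$ at time $N$. By Doob's inequality,
$\E\max_s\norm{\hat u_a}^2\le4t$. Lemma \ref{lem:gauss}(b) gives
$\E\max_i\norm{v_i}^2\le C(p+\ell_0+\log t)\le C\ell_0$. By Cauchy--Schwarz,
$T=p^{-1/2}\,\E\sum_s\<\hat u_{a_s},v_{i_s}\>\le CN\sqrt{t\ell_0/p}$.

\paragraph{Case $t<p$ and $\ell_0<p$.}
Fix a user. Let $j_1,\dots,j_t$ be her items, in order, and
$z_{(1)},\dots,z_{(t)}$ the corresponding noise variables. By
\myeqref{eq:onesided}, her expected total reward is
\begin{align}\label{eq:triangle}
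\frac1{\sigma p}\,\E\sum_{r<r'\le t}z_{(r)}\<v_{j_r},v_{j_{r'}}\>\, .
\end{align}
Partition the pairs $r<r'$ into rectangles $I\times I'$ of the form
\begin{align*}
I=\big(2km,(2k+1)m\big]\, ,\qquad I'=\big((2k+1)m,(2k+2)m\big]\cap[t]\, ,
\end{align*}
where $m<t$ is a power of two and $k\ge0$. For each $m$ at most $t/m$ rectangles
are nonempty. One rectangle contributes $\<g,g'\>$ to the sum, where
$g=\sum_{r\in I}z_{(r)}v_{j_r}$ and $g'=\sum_{r\in I'}v_{j_r}$. Let
$H_m=m\log(eM/m)$, and note that $H_m\le m(\ell_0+\log t)\le2mp$. We claim that
\begin{align}\label{eq:rect}
\E|\<g,g'\>|\le Cm\sqrt{pH_m}\, .
\end{align}

Let $\Xi=\max_{|S|\le2m}\norm{V_SV_S^\sT-p\,\id}$. The items are distinct, so
their scalar products form an off-diagonal block of one of these matrices.
Therefore $|\<g,g'\>|\le\Xi\sqrt m\,(\sum_{r\in I}z_{(r)}^2)^{1/2}$. If
$H_m\le p$, \myeqref{eq:rect} follows from Lemma \ref{lem:gauss}(a) and
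Cauchy--Schwarz. If $H_m>p$, the same lemma gives
$\E\norm{g'}^2\le m\,\E(p+\Xi)\le CmH_m$. Since $g$ is a sum of martingale
increments, Lemma \ref{lem:gauss}(b) gives
$\E\norm g^2=\E\sum_{r\in I}\norm{v_{j_r}}^2\le Cmp$. \myeqref{eq:rect} follows
again.

Summing over rectangles, \myeqref{eq:triangle} is at most
\begin{align*}
\frac{Ct}{\sqrt p}\sum_m\sqrt{m\big(\ell_0+\log(t/m)\big)}\le Ct\sqrt{t\ell_0/p}\, .
\end{align*}
This proves the upper bound.

For achievability, a policy that knows the items can simulate the ratings of
additional users drawn from the prior. It enlarges the population in this way to
at least $pM$ users and runs \Policy. The bound of Section \ref{sec:lower} holds
for each user separately, and now $\lambda_t=\log(1+M/t)$.

\end{document}
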